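# Approximate Vanishing Ideal Computations at Every $\ell_1$-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given data in $[0,1]^n$, the *oracle approximate vanishing ideal algorithm* (OAVI) computes generators with mean squared error at most $\psi$ and coefficient $\ell_1$-norm at most $\tau\ge2$. Wirth, Kera, and Pokutta bounded the size of its output by $\binom{n+D}{n}$, where $D=\lceil\log_4(1/\psi)\rceil$, provided that $\tau\ge(3/2)^D$. We remove this hypothesis and prove matching lower bounds. For fixed $n$ and $\tau$ bounded away from $2$, the worst-case size has order $D^nR\ln^{n-1}(2R)$, where $R=1+D/\ln\tau$. We also determine the logarithm of the worst-case size up to constants that do not depend on $n$. At $\tau=2$, the order jumps to $\psi^{-(n+1)/4}$. Under the original hypothesis, the earlier bound improves by a factor that tends to $2^n$ as $\psi\to0$, and this factor is optimal.

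## 1 Introduction

The polynomials that are zero on a data set $X=\{\mathbf x_1,\dots,\mathbf x_m\}\subseteq[0,1]^n$ form its *vanishing ideal*. Generators of this ideal are used as nonlinear features, and for noisy data they are only required to be small on $X$ (Heldt et al., 2009; Livni et al., 2013). OAVI (Wirth and Pokutta, 2022) finds such generators by least squares over an $\ell_1$-ball. It returns a set of generators $\mathcal G$ and a set of terms $\mathcal O$, and its cost is governed by $|\mathcal G|+|\mathcal O|$.

Wirth et al. (2023) proved that this quantity has a bound independent of $m$. Their theorem requires the radius $\tau$ to grow polynomially in $1/\psi$, and it excludes every $\psi<\tau^{-3.42}$. The learning guarantees of OAVI, on the other hand, call for a constant radius. We determine how large the output can be when $\psi$ and $\tau$ are chosen independently.

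### 1.1 Contributions

**A sample-independent bound for every radius.** OAVI stops by degree $\lceil\psi^{-1/2}\rceil$ for all $\tau\ge2$, and by degree $O(DR)$ if $\tau$ is bounded away from $2$. In the latter case, the resulting size bound is optimal up to a constant power, uniformly in $n$.

**The exact order for fixed $n$.** For constant $\tau>2$, counting terms up to the termination degree gives $O(D^{2n})$. We show that $\mathcal O$ is confined to a hyperbolic cross and can fill one. The true worst-case size is
$$\Theta\big(\log^{n+1}(1/\psi)\,(\log\log(1/\psi))^{n-1}\big).$$
At $\tau=2$, it is $\Theta(\psi^{-(n+1)/4})$.

**The sharp constant for large radii.** For $\tau\ge(3/2)^D$, fixed $n$, and $\psi\to0$, the worst-case size is $(2^{-n}+o(1))\binom{n+D}{n}$.

### 1.2 Related work

For the unconstrained oracle, Wirth and Pokutta (2022) showed that $|\mathcal O|\le m$. This fails under the $\ell_1$-constraint, see Section 4.5. Kera and Hasegawa (2021) gave a bound for a monomial-agnostic method, which also grows with $m$. Pelleriti et al. (2025) applied OAVI to neural networks and capped the degree by hand. To our knowledge, the theorem of Wirth et al. (2023) is the best previous bound independent of $m$. We keep its strategy of exhibiting polynomials that are small on the whole cube.

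Our univariate starting point is known. Borwein et al. (1999) studied polynomials with restricted coefficients that are small on $[0,1]$, and Erdélyi (2016) determined, up to constants, the largest multiplicity of a zero at $1$ under an $\ell_1$-constraint. Lemma 4.4 is a version of his construction. Quadratically spaced nodes also appear in Güntürk (2003) and Špalek (2008). Products of Chebyshev polynomials are the classical extremal polynomials on the cube (see Dressler et al., 2024), and the symmetric multilinear polynomials of Section 4.2 go back to Minsky and Papert (1969).

Deriving lower bounds from smallness on an arc of the unit circle follows Borwein and Erdélyi (1997). The method is also used in population recovery (De et al., 2017; Polyanskiy et al., 2017). Our multivariate upper bound was suggested by the half-space prediction theorem of Helson and Lowdenslager (1958), which controls neither degrees nor $\ell_1$-norms. The main new steps are the construction in Section 4.3, which controls both, and the matching multivariate lower bounds.

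## 2 Preliminaries

Throughout, $n\ge1$, $\psi\in\,]0,1[$, $2\le\tau<\infty$, and
$$D=\lceil\log_4(1/\psi)\rceil,\qquad R=1+D/\ln\tau .$$
Thus, $2^{-D}\le\sqrt\psi<2^{1-D}$. The symbol $\asymp$ denotes equality up to positive factors that depend only on its subscripts.

*Terms* are written $t^\alpha=t_1^{\alpha_1}\cdots t_n^{\alpha_n}$ and have degree $|\alpha|=\sum_j\alpha_j$. We order them as Wirth et al. (2023) do: $t^\beta<_\sigma t^\alpha$ if $|\beta|<|\alpha|$, or if $|\beta|=|\alpha|$ and the first nonzero entry of $\beta-\alpha$ is positive. The largest term of a polynomial $g$ is its *leading term* $\operatorname{lt}(g)$, and $g$ is *monic* if this term has coefficient $1$. We write $\|g\|_1$ for the $\ell_1$-norm of the coefficients, $\|g\|_\infty$ for the maximum of $|g|$ on $[0,1]^n$, and $\operatorname{mse}(g,X)=|X|^{-1}\sum_{\mathbf x\in X}g(\mathbf x)^2$.

**Definition 2.1** (Approximately vanishing polynomial). A polynomial $g$ *vanishes approximately* over $X$ if it is monic, $\|g\|_1\le\tau$, and $\operatorname{mse}(g,X)\le\psi$.

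**Definition 2.2** (Hyperbolic cross). For an integer $B\ge1$ and a real $Y\ge1$, let
$$\mathcal H(B,Y)=\Big\{t^\alpha:\prod_{j=1}^n\big(1+\lfloor\alpha_j/B\rfloor\big)\le Y\Big\}.$$

The standard count of positive integer $n$-tuples with product at most $Y$ gives
$$|\mathcal H(B,Y)|\asymp_n B^nY\ln^{n-1}(2Y).\tag{2.1}$$

For a Laurent polynomial $f=\sum_jf_jz^j$ and a univariate polynomial $P$, put
$$\langle f,P\rangle=\sum_jf_jP(j),\qquad \|f\|_{(b)}=\sup_{y\in\mathbb R}e^{-b|y|}|f(e^y)|.$$
Then $(z-1)^k$ divides $f$ if and only if $\langle f,P\rangle=0$ whenever $\deg P<k$. If all exponents of $f$ lie in $[-b,b]$, then $\|f\|_{(b)}\le\|f\|_1$.

We also use a standard property of the Mahler measure.

**Lemma 2.3** (Small values on the torus). *Let $g$ be monic with $\|g\|_1\le\tau$. If $|g|\le\tau e^{-k}$ on a subset of the complex unit torus $\mathbb T^n$ of normalized measure $v$, then $kv\le\ln\tau$.*

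*Proof.* By Jensen's formula, the mean of $\ln|f|$ over $\mathbb T$ is at least $\ln|c|$ when $c$ is the highest or the lowest nonzero coefficient of a univariate polynomial $f$. Applying this to $\omega\mapsto g(\omega\mathbf z)$ shows that the mean of $\ln|g|$ over $\mathbb T^n$ is at least the corresponding mean for its top homogeneous part. Next, extract the lowest coefficient in $t_1$, then in $t_2$, and so on. This ends at the leading coefficient $1$. Since $|g|\le\tau$ on $\mathbb T^n$, we get $0\le\int\ln|g|\le\ln\tau-kv$. ∎

## 3 Oracle approximate vanishing ideal algorithm (OAVI)

### 3.1 Algorithm overview

OAVI starts from $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$. For $d=1,2,\dots$, it forms the *border*, which consists of the degree-$d$ terms whose proper divisors all lie in $\mathcal O$. It stops if the border is empty. Otherwise, it treats each border term $u$ in increasing order:

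1. Minimize $\operatorname{mse}(g,X)$ over all $g\in u+\operatorname{span}\mathcal O$ with $\|g\|_1\le\tau$.
2. If the minimum is at most $\psi$, add a minimizer to $\mathcal G$. Otherwise, add $u$ to $\mathcal O$.

As in Wirth et al. (2023), the minimization is taken to be exact.

### 3.2 Properties of the output

A term $u\ne1$ ends up in $\mathcal O$ exactly if its proper divisors do and no approximately vanishing polynomial has leading term $u$ and all other terms in $\mathcal O$. This has the following consequences.

- **(O1)** $\mathcal O$ is closed under taking divisors, and $|\mathcal G|\le n|\mathcal O|$.
- **(O2)** No approximately vanishing polynomial has all its terms in $\mathcal O$.
- **(O3)** Suppose that each term $u$ of degree $d$ leads an approximately vanishing polynomial whose terms divide $u$. Then $\mathcal O$ has no term of degree $d$, so OAVI stops by degree $d$ and $|\mathcal G|+|\mathcal O|\le\binom{n+d}{n}$.
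- **(O4)** Let $\mathcal A$ be a set of terms closed under taking divisors. If no $u\in\mathcal A$ leads an approximately vanishing polynomial with all other terms in $\mathcal O$, then $\mathcal A\subseteq\mathcal O$, by induction on the degree.

## 4 OAVI at every radius

Let $N=N(n,\psi,\tau)$ be the supremum of $|\mathcal G|+|\mathcal O|$ over all finite nonempty $X\subseteq[0,1]^n$. The result to be improved is the following.

**Theorem 4.1** (Wirth et al., 2023). *If $\tau\ge(3/2)^D$, then OAVI stops by degree $D$ and $N\le\binom{n+D}{n}$.*

**Theorem 4.2** (Worst-case size of $|\mathcal G|+|\mathcal O|$). *Fix $\tau_0\in\,]2,3]$.*

1. *If $\tau\ge(3/2)^D$, then OAVI stops by degree $d=\min\{D,\lceil(D+n)/2\rceil\}$, and*
$$\binom{n+\lceil D/2\rceil}{n}\le N\le\binom{n+d}{n}.$$
*The lower bound holds for every $\tau\ge2$.*

2. *If $\tau\ge\tau_0$, then OAVI stops by degree $C(\tau_0)DR$, and*
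$$\ln N\asymp_{\tau_0}\ln\binom{n+\lceil DR\rceil}{n}.$$
*For $\tau\ge3$, it stops by degree $48D\lceil D/\lfloor\log_3\tau\rfloor\rceil$.*

3. *If $\tau\ge\tau_0$, then*
$$N\asymp_{n,\tau_0}D^nR\ln^{n-1}(2R).$$

4. *For every $\tau\ge2$, OAVI stops by degree $\lceil\psi^{-1/2}\rceil$. If $\tau=2$, then $N\asymp_n\psi^{-(n+1)/4}$.*

For fixed $n$ and $\tau\ge\tau_0$, Part 3 shows that the order $D^n$ of Theorem 4.1 persists if and only if $\ln\tau=\Omega(D)$. We do not describe the transition in which $\tau$ tends to $2$ as $\psi\to0$. Since OAVI calls its oracle $|\mathcal G|+|\mathcal O|-1$ times, the complexity result of Wirth et al. (2023) extends to all radii.

**Corollary 4.3** (Complexity). *Fix any $\psi\in\,]0,1[$ and $\tau\ge2$. If an oracle call takes time linear in $m$ and polynomial in $|\mathcal O|$, then OAVI takes time linear in $m$ and polynomial in $n$.*

### 4.1 Large radii

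Let $T_k$ be the monic Chebyshev polynomial of degree $k$ for $[0,1]$, with $T_0=1$. For $k\ge1$, we have $\|T_k\|_\infty=2^{1-2k}$. The roots $r_i$ of $T_k$ lie in $[0,1]$ and have mean $1/2$, so $\|T_k\|_1=\prod_i(1+r_i)\le(3/2)^k$.

*Proof of Part 1.* Let $h_\alpha=\prod_jT_{\alpha_j}(t_j)$. For $|\alpha|=d$, we have $\|h_\alpha\|_1\le\tau$ and $\|h_\alpha\|_\infty\le2^{\min\{n,d\}-2d}\le2^{-D}$. The upper bound follows from (O3).

For the lower bound, let $X=Z^n$, where $Z$ is the set of roots of $T_D$. Under the uniform measure on $Z$, the polynomials $T_0,\dots,T_{D-1}$ are orthogonal, and $T_k$ has squared norm $2\cdot16^{-k}$ for $1\le k<D$.

Let $|\alpha|<\lceil D/2\rceil$ and let $g$ be monic with leading term $t^\alpha$. Every $t^\beta<_\sigma t^\alpha$ has $\beta_j<\alpha_j$ for some $j$ and is therefore orthogonal to $h_\alpha$ over $X$. Hence, $g-h_\alpha$ is orthogonal to $h_\alpha$, and
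$$\operatorname{mse}(g,X)\ge\operatorname{mse}(h_\alpha,X)\ge16^{-|\alpha|}\ge4^{1-D}>\psi .$$
By (O4), all terms of degree less than $\lceil D/2\rceil$ lie in $\mathcal O$. All terms of degree $\lceil D/2\rceil$ then lie in the border, and each contributes one element to $\mathcal G$ or $\mathcal O$. ∎

### 4.2 The termination degree

A small radius cannot accommodate Chebyshev polynomials of large degree. We instead use polynomials with a multiple zero at $1$, whose $\ell_1$-norm can be traded against their degree.

**Lemma 4.4** (One-sided polynomials, cf. Erdélyi, 2016). *Let $\theta\in\,]2,3]$ and $a=\lceil2+6/(\theta-2)\rceil$. For all integers $k,\ell\ge1$, there is a polynomial $q$ with*
$$q(0)=1,\qquad(z-1)^k\mid q,\qquad\deg q\le ak\ell,\qquad\|q\|_1\le\theta^{\lceil k/\ell\rceil}.$$

*Proof.* Write $k$ as a sum of $\lceil k/\ell\rceil$ positive integers that are at most $\ell$. By multiplying the corresponding polynomials, we may assume that $k\le\ell$.

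Take the nodes $s_0=1$ and $s_j=aj^2$ for $1\le j<k$. Put $\lambda_j=\prod_{i\ne j}s_i/(s_i-s_j)$ and $q=1-\sum_j\lambda_jz^{s_j}$. Lagrange interpolation at $0$ gives $\langle q,P\rangle=0$ for $\deg P<k$. Moreover,
$$0<\lambda_0=\prod_{i=1}^{k-1}\Big(1-\frac1{ai^2}\Big)^{-1}\le\frac a{a-2},$$
and for $j\ge1$,
$$|\lambda_j|=\frac1{aj^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le\frac2{(a-1)j^2}.$$
Thus, $\|q\|_1\le2+6/(a-2)\le\theta$. ∎

*Proof of the degree bounds in Parts 2 and 4.* Let $q=\sum_jq_jz^j$ have degree at most $d$ and $q_0=1$. Define
$$h(y_1,\dots,y_d)=\sum_jq_j\binom dj^{-1}\sum_{J\subseteq\{1,\dots,d\},\,|J|=j}\ \prod_{l\notin J}y_l .$$
Since $h$ is multilinear, $|h|$ attains its maximum on $[0,1]^d$ at a vertex. At a vertex with $i$ zero coordinates, the value of $h$ is
$$v_i=\sum_jq_j\binom ji\Big/\binom di .$$
Given a term $u$ of degree $d$, substitute its $d$ linear factors for $y_1,\dots,y_d$. The result is monic with leading term $u$, and its terms divide $u$. It has $\ell_1$-norm at most $\|q\|_1$ and is bounded by $\max_i|v_i|$ on the cube. So (O3) applies if $\|q\|_1\le\tau$ and $\max_i|v_i|\le\sqrt\psi$.

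For $q=1-z$, the only nonzero value is $v_1=-1/d$. Hence, $d=\lceil\psi^{-1/2}\rceil$ works for all $\tau\ge2$.

For $\tau\ge\tau_0$, use Lemma 4.4 with $\theta=\tau_0$, $k=D$, and $\ell=\lceil D/\lfloor\log_{\tau_0}\tau\rfloor\rceil\le3R$. Put $d=6aD\ell$. Then $\|q\|_1\le\min\{\tau,3^D\}$. For $i<D$, we have $v_i=0$, since $\binom ji$ is a polynomial of degree $i$ in $j$. For $i\ge D$, the inequality $\binom ji/\binom di\le(j/d)^i\le6^{-i}$ for $j\le\deg q$ gives $|v_i|\le2^{-D}$. Finally, $a=8$ when $\tau_0=3$. ∎

A term of degree at most $jd$ is a product of $j$ terms of degree at most $d$, so
$$\binom{n+jd}{n}\le\binom{n+d}{n}^j.\tag{4.1}$$
This yields the upper bound on $\ln N$ in Part 2. The lower bound is proved in Appendix B.

### 4.3 Confining $\mathcal O$ to a hyperbolic cross

So far, we have used only divisors of the leading term, although the oracle may use all smaller terms of $\mathcal O$. Once a more significant exponent has been lowered, a less significant one can move in either direction. The next lemma, proved in Appendix A, shows that moving in both directions costs very little $\ell_1$-norm.

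**Lemma 4.5** (Two-sided replacement). *Let $\theta,a,k,\ell,q$ be as in Lemma 4.4. Let $0<\delta\le3-\theta$, let $A=\lceil3000a/\delta\rceil$, and let $K\ge k$ be an integer. There is a real Laurent polynomial $p$ with exponents in $[-AK\ell,AK\ell]$ such that*
$$\|p\|_1\le\delta3^{-k},\qquad\|q-p\|_{(6AK\ell)}\le2^{-K}.$$

We now combine one pair $(q,p)$ per variable into a single polynomial.

**Lemma 4.6** (Stacking). *Let $t^\gamma\in\mathcal O$ and let $I\subseteq\{1,\dots,n\}$ have $r\ge1$ elements. For $j\in I$, let $\kappa_j$ be a positive integer with $2n\kappa_j\le\gamma_j$. Then $(\kappa_j)_{j\in I}$ has a rearrangement $b_1,\dots,b_r$ with the following property.*

*For $1\le s\le r$, let $q_s$ be a polynomial with $q_s(0)=1$ and let $p_s$ be a Laurent polynomial, both real and with exponents in $[-b_s,b_s]$. Put $\nu_0=\eta_0=1$ and*
$$\nu_s=\|q_s\|_1+\|p_s\|_1(\nu_{s-1}-1),\qquad\eta_s=\|q_s-p_s\|_{(b_s)}+\|p_s\|_1\eta_{s-1}.$$
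*Then, for each $s$, we have $\nu_s>\tau$ or $\eta_s>\sqrt\psi$.*

*Proof.* Write $I=\{i_1<\dots<i_r\}$, and let $j_s$ maximize $\kappa_j$ over $\{i_s,\dots,i_r\}$. Put $z_1=1/t_{j_1}$, $w_1=t_{j_1}$, and $b_1=\kappa_{j_1}$. For $s\ge2$, put
$$z_s=t_{i_{s-1}}/t_{j_s},\qquad w_s=t_{i_{s-1}}t_{j_s},\qquad b_s=\min\{\kappa_{i_{s-1}},\kappa_{j_s}\}.$$
The pair $(\kappa_{j_{s-1}},b_s)$ is a rearrangement of $(\kappa_{i_{s-1}},\kappa_{j_s})$. By downward induction, $b_1,\dots,b_r$ is a rearrangement of $(\kappa_j)_{j\in I}$.

Call $z_1^{k_1}\cdots z_r^{k_r}$ *lowering* if its first nonzero exponent $k_s$ is positive. If $s=1$, this Laurent term has negative degree. If $s\ge2$, it has degree zero, and the first variable occurring in it is $t_{i_{s-1}}$, with exponent $k_s>0$. In both cases, multiplication by it decreases a term in $<_\sigma$, provided the product is a term.

Define $F_0=H_0=1$ and
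$$F_s=q_s(z_s)+p_s(z_s)(F_{s-1}-1),\qquad H_s=F_s\prod_{i\le s}w_i^{b_i}.$$
By induction, $F_s-1$ is a combination of lowering terms in $z_1,\dots,z_s$, and $\|F_s\|_1\le\nu_s$.

For $|k|\le b_i$, the exponents of $w_i^{b_i}z_i^k$ lie in $[0,2b_i]$, and only variables $t_j$ with $\kappa_j\ge b_i$ occur. Hence, the exponents of $t_j$ in $H_s$ lie in $[0,2n\kappa_j]$. So $H_s$ is a monic polynomial with $\|H_s\|_1\le\nu_s$, and all its terms divide $t^\gamma$.

On $]0,1]^n$, we have $w_s\le e^{-|\ln z_s|}\le1$. The identity $F_s=(q_s-p_s)(z_s)+p_s(z_s)F_{s-1}$ therefore gives
$$|H_s|\le\|q_s-p_s\|_{(b_s)}+\|p_s\|_1|H_{s-1}|.$$
By induction and continuity, $\|H_s\|_\infty\le\eta_s$. The claim follows from (O1) and (O2). ∎

**Theorem 4.7** (Outer cross). *There is $C=C(n,\tau_0)$ such that $\mathcal O\subseteq\mathcal H(D,CR)$ for all $X$ and all $\tau\ge\tau_0$.*

*Proof.* Let $\theta=(2+\tau_0)/2$, $\delta=\tau_0-\theta$, and $K=D+n$, and take $A$ from Lemma 4.5. Given $t^\gamma\in\mathcal O$, put
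$$L_j=\lfloor\gamma_j/(12nAK)\rfloor,\qquad I=\{j:L_j\ge1\},\qquad\kappa_j=6AKL_j .$$
We have $1+\gamma_j/D\le C'\max\{1,L_j\}$ with $C'=C'(n,\tau_0)$. It thus suffices to show that $\prod_{j\in I}L_j\le3(n+1)R$, and we may assume that $I\ne\emptyset$.

Write the rearrangement from Lemma 4.6 as $b_s=6AK\ell_s$. Set $k_1=K$ and $k_{s+1}=\lceil k_s/\ell_s\rceil$, so that $k_{r+1}=\lceil K/\prod_{j\in I}L_j\rceil$. Take $q_s$ and $p_s$ from Lemmas 4.4 and 4.5 with parameters $k_s,\ell_s,K$.

If $\nu_{s-1}\le\tau_0^{k_s}$, which holds for $s=1$, then
$$\nu_s\le\theta^{k_{s+1}}+\delta3^{-k_s}\tau_0^{k_s}\le\theta^{k_{s+1}}+\delta\le\tau_0^{k_{s+1}}.$$
Furthermore, $\eta_1\le2^{-K}+3^{-K}$ and $\eta_s\le2^{-K}+\eta_{s-1}$. Hence, $\eta_r\le(n+1)2^{-K}\le2^{-D}\le\sqrt\psi$.

Lemma 4.6 now forces $k_{r+1}>\log_{\tau_0}\tau\ge1$. Consequently,
$$\prod_{j\in I}L_j<\frac K{\lfloor\log_{\tau_0}\tau\rfloor}\le\frac{3K}{\ln\tau}\le3(n+1)R.\qquad∎$$

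### 4.4 Filling a hyperbolic cross

For the converse, we damp the coefficients of an approximately vanishing polynomial so that it becomes small on a box in the torus. Lemma 2.3 then limits the volume of the box.

**Theorem 4.8** (Inner cross). *Let $D$ be sufficiently large in terms of $n$. Put $K=\lfloor D/(300n)\rfloor$, $B=\lfloor K/7\rfloor$, and $Y=K/(3\ln\tau)$, and suppose that $Y\ge1$. Then $\mathcal H(B,Y)\subseteq\mathcal O$ for*
$$X=\{2^{-k/b}:k,b\in\mathbb Z,\ 0\le k\le68K,\ 1\le b\le D^2\}^n .$$

*Proof.* We begin with a univariate approximation. Let $M(u)=(4u(1-u))^{2K}$, so that $0\le M\le1$ on $[0,1]$ and $M(1/2)=1$. For real $\xi$ with $|\xi|\le K$, put
$$P_\xi(u)=M(u)\sum_{l<64K}\binom{-\mathrm i\xi}{l}(u-1)^l .$$
Since $|\binom{-\mathrm i\xi}l|\le\binom{K+l-1}l\le2^{K+l}$, we have $\deg P_\xi\le68K$ and $\|P_\xi\|_1\le2^{135K}$. For $u\in\,]0,1]$, the inequality $1-u\le(1-u/2)^2$ gives
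$$\sum_{l\ge64K}\binom{K+l-1}l(1-u)^l\le\Big(1-\frac u2\Big)^{64K}\sum_{l\ge0}\binom{K+l-1}l\Big(1-\frac u2\Big)^l\le e^{-32Ku}\Big(\frac2u\Big)^K.$$
Together with the binomial series and $M(u)\le(4u)^{2K}$, this yields
$$|M(u)u^{-\mathrm i\xi}-P_\xi(u)|\le(32ue^{-32u})^K\le e^{-K}.\tag{4.2}$$

Suppose that some approximately vanishing polynomial has its leading term in $\mathcal H(B,Y)$. Multiplying it by $t_1\cdots t_n$ gives an approximately vanishing $g=\sum_\beta c_\beta t^\beta$ whose leading term $t^\alpha$ satisfies
$$1\le\alpha_j\le BY\le D^2,\qquad\prod_j\max\{1,2\pi\alpha_j/K\}\le Y.\tag{4.3}$$
Write $u_j(\beta)=2^{-\beta_j/\alpha_j}$ and define
$$\tilde g=\sum_\beta c_\beta\Big(\prod_jM(u_j(\beta))\Big)t^\beta .$$
This polynomial is monic, and $\|\tilde g\|_1\le\tau$.

Let $|\varphi_j|\le K/(2\alpha_j)$ for all $j$, and put $\xi_j=\varphi_j\alpha_j/\ln2$. Then $|\xi_j|\le K$ and $e^{\mathrm i\varphi_j\beta_j}=u_j(\beta)^{-\mathrm i\xi_j}$. By (4.2), the value $\tilde g(e^{\mathrm i\varphi_1},\dots,e^{\mathrm i\varphi_n})$ is within $2^n\tau e^{-K}$ of
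$$S=\sum_\beta c_\beta\prod_jP_{\xi_j}(u_j(\beta)).$$
Expanding the polynomials $P_{\xi_j}$ expresses $S$ as a combination of the values $g(2^{-k_1/\alpha_1},\dots,2^{-k_n/\alpha_n})$ with $0\le k_j\le68K$. These points belong to $X$, and the weights have $\ell_1$-norm at most $2^{135nK}$. As $|X|\le D^{3n}$, we obtain, for large $D$,
$$|S|\le2^{135nK}\sqrt{|X|\psi}\le2^{1-0.55D}D^{3n/2}\le e^{-K}.$$

Thus, for large $D$, we have $|\tilde g|\le\tau e^{-K/2}$ on a subset of $\mathbb T^n$ whose measure is at least $1/Y$ by (4.3). Lemma 2.3 gives $\ln\tau\ge K/(2Y)=\frac32\ln\tau$, a contradiction. Now apply (O4). ∎

*Proof of Part 3.* The upper bound follows from Theorem 4.7, (2.1), and (O1). If $R$ exceeds a suitable constant depending on $n$, then $D\ge(R-1)\ln2$ is large and Theorem 4.8 applies with $B\asymp_nD$ and $Y\asymp_nR$. The lower bound then follows from (2.1). For the remaining values of $R$, use $N\ge(D/2)^n/n!$ from Part 1. ∎

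### 4.5 The smallest radius

It remains to estimate $N$ at $\tau=2$, where Lemma 4.4 is unavailable.

*Proof of the upper bound in Part 4.* Let $\varepsilon=\sqrt\psi$ and $t^\gamma\in\mathcal O$. Put $\kappa_j=\lfloor\gamma_j/(2n)\rfloor$ and $I=\{j:\kappa_j\ge4\}$. Let $b_1,\dots,b_r$ be the sequence from Lemma 4.6, taken to be empty if $I=\emptyset$. Define $\rho_0=1$ and $\rho_s=4\sqrt{\rho_{s-1}}/b_s\le1$. At stage $s$, choose
$$k=\lfloor b_s\sqrt{\rho_{s-1}}/2\rfloor,\qquad q_s=1-\frac k{k+1}z,\qquad p_s=\frac{z^{-k}}{k+1}.$$
By induction, $\nu_s\le2$.

The function $y\mapsto(q_s-p_s)(e^y)$ and its derivative vanish at $0$, and its second derivative has modulus at most $ke^{k|y|}$. Since $k\le b_s/2$,
$$\|q_s-p_s\|_{(b_s)}\le\sup_y\tfrac12ky^2e^{-b_s|y|/2}\le4k/b_s^2 .$$
Inductively, $\eta_s\le4k/b_s^2+\rho_{s-1}/(k+1)\le\rho_s$. Lemma 4.6 gives $\rho_s>\varepsilon$ for all $s$. Call a sequence of integers $b_s\ge4$ with this property *admissible*.

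An admissible sequence with final value $\rho$ can be extended only by some $b<L:=4\sqrt\rho/\varepsilon$, and the new final value is $\varepsilon L/b$. We have
$$\sum_{1\le b<L}\sqrt{\varepsilon L/b}\le2L\sqrt\varepsilon=8\sqrt{\rho/\varepsilon}.$$
Therefore, the sum of $\sqrt{\rho_r}$ over all admissible sequences of length $r$ is at most $(8/\sqrt\varepsilon)^r$. Each summand exceeds $\sqrt\varepsilon$, so there are at most $8^r\varepsilon^{-(r+1)/2}$ such sequences. Each sequence arises from $O_n(1)$ vectors $\gamma$, and $r\le n$. With (O1), we get $N=O_n(\psi^{-(n+1)/4})$. ∎

*Proof of the lower bound in Part 4.* For an integer $B\ge1$, put $y=e^{-1/B^2}$ and $z=e^{-1/B}$. Let $X$ consist of $(1,\dots,1)$, $(y,\dots,y)$, and the points obtained from $(1,\dots,1)$ by changing one coordinate $j\ge2$ to $z$ or $z^2$. Then $|X|=2n$.

Let $\alpha_1\le B^2$ and $\alpha_j\le B$ for $j\ge2$. The function
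$$\phi(\beta)=n-\big(y^{|\beta|}-y^{|\alpha|}\big)-\sum_{j\ge2}\big(z^{\beta_j}-z^{\alpha_j}\big)^2$$
has the form $\sum_{\mathbf x\in X}\omega_{\mathbf x}\mathbf x^\beta$ with $\sum|\omega_{\mathbf x}|\le4n$, and $\phi(\alpha)=n$.

Let $t^\beta<_\sigma t^\alpha$. If $|\beta|<|\alpha|$, then $y^{|\beta|}-y^{|\alpha|}\ge e^{-n}B^{-2}$. Otherwise, $\beta_j\ne\alpha_j$ for some $j\ge2$, and $|z^{\beta_j}-z^{\alpha_j}|\ge1/(2eB)$. In both cases, $0\le\phi(\beta)\le n-e^{-n-3}B^{-2}$.

Hence, every monic $g$ with $\operatorname{lt}(g)=t^\alpha$ and $\|g\|_1\le2$ satisfies $\sum\omega_{\mathbf x}g(\mathbf x)\ge e^{-n-3}B^{-2}$. So $\operatorname{mse}(g,X)\ge c_nB^{-4}$ for some $c_n>0$. Choose the largest $B$ with $c_nB^{-4}>\psi$. By (O4), $|\mathcal O|\ge B^{n+1}\asymp_n\psi^{-(n+1)/4}$. If there is no such $B$, then $\psi\ge c_n$ and the claim is trivial. ∎

## References

- R. P. Boas. *Entire Functions*. Academic Press, 1954.
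- P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1997.
- P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.
- A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
- M. Dressler, S. Foucart, M. Joldes, E. de Klerk, J. B. Lasserre, and Y. Xu. Optimization-aided construction of multivariate Chebyshev polynomials. arXiv:2405.10438, 2024.
- T. Erdélyi. Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. *Acta Arith.*, 2016. arXiv:1406.2560.
- C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.
- D. Heldt, M. Kreuzer, S. Pokutta, and H. Poulisse. Approximate computation of zero-dimensional polynomial ideals. *J. Symbolic Comput.* 44, 2009.
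- H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.
- H. Kera and Y. Hasegawa. Monomial-agnostic computation of vanishing ideals. arXiv:2101.00243, 2021.
- R. Livni et al. Vanishing component analysis. *ICML*, 2013.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Pelleriti, M. Zimmer, E. Wirth, and S. Pokutta. Approximating latent manifolds in neural networks via vanishing ideals. *ICML*, 2025. arXiv:2502.15051.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- E. Wirth, H. Kera, and S. Pokutta. Approximate vanishing ideal computations at scale. *ICLR*, 2023. arXiv:2207.01236.
- E. Wirth and S. Pokutta. Conditional gradients for the approximate vanishing ideal. arXiv:2202.03349, 2022.

## A Two-sided replacement

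We use Bernstein's inequality (Boas, 1954, Chapter 11): if an entire function $\Phi$ of exponential type at most $\lambda$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|\Phi'|\le\lambda\sup_{\mathbb R}|\Phi|$.

*Proof of Lemma 4.5.* Let $b=AK\ell$. Let $P$ be a real polynomial with $\deg P<K$ and $|P|\le1$ on $\{-b,\dots,b\}$. We first show that
$$|\langle q,P\rangle|\le\delta3^{-k}.\tag{A.1}$$

Lagrange interpolation at the integers $jb/K$, $0\le j\le K$, gives, for real $x$ with $|x|\ge b$,
$$|P(x)|\le\sum_{j=0}^K\frac{(2|x|K/b)^K}{j!\,(K-j)!}\le(11|x|/b)^K .$$
Let $\operatorname{sinc}w=(\sin w)/w$ and $\Phi(\zeta)=P(\zeta)\operatorname{sinc}(11\zeta/b)^K$. This function is bounded on $\mathbb R$, satisfies $|\Phi|\le1$ on $\mathbb Z$, and has exponential type at most $\lambda=11/(A\ell)\le1$.

Every real number is within $1/2$ of an integer, so Bernstein's inequality gives $\sup_{\mathbb R}|\Phi|\le1+\frac12\sup_{\mathbb R}|\Phi|$. Thus, $\sup_{\mathbb R}|\Phi|\le2$. Applying the inequality to all derivatives and summing the Taylor series gives $|\Phi(\zeta)|\le2e^{\lambda|\zeta|}$ on $\mathbb C$.

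On the circle $|\zeta|=k/\lambda$, we have $|11\zeta/b|=k/K\le1$. For $|w|\le1$, it holds that $|\operatorname{sinc}w|\ge1-|w|/5\ge e^{-|w|}$. Hence, $|P|\le2e^{2k}$ on this circle, and the coefficient of $x^i$ in $P$ has modulus at most $2e^{2k}(\lambda/k)^i$.

Now $\langle q,x^i\rangle=0$ for $i<k$, and $|\langle q,x^i\rangle|\le3^k(ak\ell)^i$ for all $i$. Therefore,
$$|\langle q,P\rangle|\le2e^{2k}3^k\sum_{i\ge k}\Big(\frac{11a}A\Big)^i\le4\Big(\frac{33e^2a}A\Big)^k\le4\Big(\frac\delta{12}\Big)^k,$$
which proves (A.1).

By the Hahn–Banach theorem, the functional $P\mapsto\langle q,P\rangle$ extends from the polynomials of degree less than $K$ to $\ell_\infty(\{-b,\dots,b\})$ with norm at most $\delta3^{-k}$. The weights of the extension are the coefficients of a Laurent polynomial $p$ with $\|p\|_1\le\delta3^{-k}$ and $(z-1)^K\mid q-p$.

The difference $f=q-p$ has exponents in $[-b,b]$, and $\|f\|_1\le\theta^K+\delta\le3^K$. Thus,
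$$|f(e^y)|=\Big|\sum_{i\ge K}\langle f,x^i\rangle\frac{y^i}{i!}\Big|\le3^K\sum_{i\ge K}\frac{(b|y|)^i}{i!}\le2^{-K}e^{6b|y|}.\qquad∎$$

## B A lower bound uniform in the number of features

The constants in Theorem 4.8 depend on $n$, so Part 2 needs a different data set.

**Lemma B.1** (Many features). *There is $c=c(\tau_0)\in\,]0,1/2]$ with the following property. Let $\tau\ge\tau_0$, and let $b\ge1$ and $d\ge D$ be integers with $b^4d\le cDR$. Then, for some $X$, the set $\mathcal O$ contains every $t^\alpha$ such that $\alpha\in\{0,\dots,b\}^n$ has at most $d$ nonzero entries.*

*Proof.* **Parameters.** Put
$$h=\ln(\tau_0/2)/b^2,\qquad Z=\{0,h,\dots,(b-1)h,1\},\qquad W=b(2/h)^b.$$
Choose $c_1=c_1(\tau_0)\in\,]0,1]$ such that $\log_2(7eW)\le b^2/(2c_1)$ for all $b\ge1$. Let $k=\lfloor c_1D/b^2\rfloor$ and $p=k/(20d)\le1/20$. Then $(7eW)^k\le2^{D/2}$.

The hypothesis gives $R\ge b^4/c\ge2$. Hence, $R\le2D/\ln\tau\le3D$ and $D/b^2\ge1/(3c)$. For sufficiently small $c$, it follows that $D\ge4$, $k\ge c_1D/(2b^2)\ge1$, and
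$$\frac{kp}\pi\ge\frac{c_1^2D^2}{80\pi b^4d}\ge\frac{c_1^2\ln\tau}{160\pi c}>\ln\tau.\tag{B.1}$$
Let $\mu$ be the measure with mass $1-p$ at $1$ and mass $p/b$ at each other point of $Z$. Denote the norm of $L^2(\mu^{\otimes n})$ by $\|\cdot\|_\mu$.

**A lower bound for $\mu$.** Let $\alpha$ be as in the statement and let $S$ be its support. Let $g$ be monic with $\operatorname{lt}(g)=t^\alpha$, $\|g\|_1\le\tau$, and degree at most $b$ in each variable. We claim that $\|g\|_\mu^2>4\psi$. Suppose otherwise, so that $\|g\|_\mu\le2^{-D/2}$.

Integrate $g$ against $\mu$ in each variable outside $S$. In each variable $t_j$ with $j\in S$, apply the functional
$$f\mapsto f(1)+\zeta\cdot(\text{coefficient of }t_j^{\alpha_j}\text{ in }f).$$
Call the result $Q(1+\zeta)$. A term $t^\beta$ is mapped to $(1+\zeta)^{|\{j\in S:\beta_j=\alpha_j\}|}$ times a number in $[0,1]$, and this number is $1$ for $\beta=\alpha$. No other term of $g$ agrees with $\alpha$ on all of $S$, because $|\beta|\le|\alpha|$. So $Q$ is monic of degree $|S|\le d$, and $\|Q\|_1\le\tau$.

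The points of $Z$ are $h$-separated, so the Lagrange basis polynomials of $Z$ have $\ell_1$-norm at most $W/b$. For $|\zeta|=p/W$, the functional above therefore has the form $\sum_{y\in Z}\omega_yf(y)$ with $|\omega_1|\le1+p$ and $|\omega_y|\le p/b$ for $y\ne1$. Thus,
$$\sum_{y\in Z}\frac{|\omega_y|^2}{\mu(y)}\le\frac{(1+p)^2}{1-p}+p\le e^{5p}.$$
By Cauchy–Schwarz, $|Q(1+\zeta)|\le e^{5pd/2}\|g\|_\mu\le e^k2^{-D/2}$ on this circle.

Write $Q(1+\zeta)=\sum_iQ_i\zeta^i$. Cauchy's estimate gives $|Q_i|\le e^k2^{-D/2}(W/p)^i$, and the $\ell_1$-bound gives $|Q_i|\le\tau d^i/i!$. Use the first bound for $i<k$ and the second for $i\ge k$. For $|\zeta|\le p$, we obtain
$$|Q(1+\zeta)|\le(eW)^k2^{-D/2}+\tau\sum_{i\ge k}\frac{(k/20)^i}{i!}\le7^{-k}+\tau\Big(\frac e{20}\Big)^k\le\tau e^{-k}.$$
This covers an arc of $\mathbb T$ of measure $p/\pi$. Lemma 2.3 contradicts (B.1), which proves the claim.

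**The data set.** The masses of $\mu^{\otimes n}$ are rational, so it is the uniform distribution on a finite multiset. Perturb this multiset within the cube to a set $X$, changing each moment of degree at most $2b+2$ in every variable by at most $\psi/\tau^2$. Then $|\operatorname{mse}(g,X)-\|g\|_\mu^2|\le\psi$ whenever $\|g\|_1\le\tau$ and $g$ has degree at most $b+1$ in each variable.

The polynomial $\prod_{y\in Z}(t_j-y)$ is zero on $Z^n$ and has $\ell_1$-norm at most $2e^{hb^2}=\tau_0$, so it vanishes approximately over $X$. By (O1) and (O2), the terms in $\mathcal O$ have degree at most $b$ in each variable. The claim and (O4) complete the proof. ∎

*Proof of the lower bound in Part 2.* If $cR<2$, then Part 1 and (4.1) suffice. Otherwise, let $d_0=\lfloor cDR\rfloor\ge D$. By (4.1), it is enough to show that $\binom{n+d_0}n\le N^9$.

If $n\ge d_0$, apply Lemma B.1 with $b=1$ and $d=d_0$. This gives $N\ge\max\{2^{d_0},(n/d_0)^{d_0}\}$, and so $\binom{n+d_0}n\le(2en/d_0)^{d_0}\le N^4$.

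If $n<d_0$, apply it with $d=\max\{n,D\}$ and $b=\lfloor(d_0/d)^{1/4}\rfloor$. This gives $N\ge(b+1)^n\ge\max\{2^n,(d_0/d)^{n/4}\}$. Part 1 also gives $N\ge(d/(2n))^n$. Hence,
$$\binom{n+d_0}n\le\Big(\frac{2ed_0}n\Big)^n=(4e)^n\Big(\frac{d_0}d\Big)^n\Big(\frac d{2n}\Big)^n\le N^9.\qquad∎$$
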